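\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Minimax rate of uniform consistency for a class of mode regressions on dependent functional data. The role of entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{quote}
\noindent{\bf Abstract} - We estimate the conditional mode of $\varphi(Z)$ given a functional covariate $X=x$, simultaneously for all $\varphi$ in a class $\C$. Chaouch, La\"ib and Louani obtained an almost sure rate for this problem with stationary ergodic data. We construct an adaptive estimator whose rate is at most the square of theirs. Its error is bounded in terms of the entropy of $\C$ and the observed numbers of covariates near $x$, without stationarity, ergodicity or small ball conditions. For every entropy function and every covariate process, we prove a minimax lower bound that matches the attainable rate up to at most one logarithm. For polynomial small ball probabilities and polynomial or logarithmic entropy, we find the exact order of the minimax rate outside one critical case. The rate changes form at entropy $\varepsilon^{-2}$, and again at a critical dimension of the covariate. The lower bound is realized by the point evaluations of a random curve.
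\end{quote}

\vspace{5mm}
\setcounter{section}{1}
\centerline{\large 1. INTRODUCTION}
\vspace{2mm}

\noindent Let $(X_i,Z_i)_{i\ge1}$ be random elements of $E\times F$, where $(E,d)$ is a semi-metric space and $F$ is a measurable space. Let $\C$ be a class of measurable real functions on $F$. Suppose that the law of $Z_i$ given $X_i=x'$ is a Markov kernel $Q(x',\cdot)$, under which each $\varphi\in\C$ has a density $g_\varphi(\cdot|x')$. Fix $x\in E$ and known compact intervals $S_\varphi\subset[-A,A]$. We want to estimate all the modes
$$\Theta_\varphi(x)=\arg\max_{y\in S_\varphi}g_\varphi(y|x),\qquad\varphi\in\C .$$

Chaouch, La\"ib and Louani (2014), referred to below as CLL, maximize a kernel estimator of $g_\varphi(\cdot|x)$ with bandwidth $h=h_n$. Write $F_x(h)=\PP(d(x,X_1)\le h)$. They assume that the data are stationary and ergodic, and that $g_\varphi$ and $g''_\varphi$ are H\"older of order $\beta$ in the covariate and $\nu$ in the response. Their Theorem 1 bounds the error, almost surely and uniformly over $\C$, by a multiple of
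\begin{equation}\label{old}
\alpha_n=h^{\beta/2}+h^{\nu/2}+\lambda_n^{1/2}+\Big(\frac{\log n}{nF_x(h)}\Big)^{1/4}.
\end{equation}
Here $\lambda_n$ has to satisfy, in particular,
\begin{equation}\label{oldvc}
\log\N(\eta_n,\C)=O\big(\eta_n\lambda_n^2nhF_x(h)\big)\quad\text{for some }\eta_n=O(h^{2+\beta}),
\end{equation}
where $\N(\cdot,\C)$ is the covering number of $\C$.

Our aim is to find the best possible rate. We give an estimator with error $O_{a.s.}(\alpha_n^2)$, and usually much smaller, together with a lower bound for all estimators. For example, let $\beta=\nu=1$, let the covariates be independent with $F_x(h)\asymp h$, and let $\C$ have polynomial covering numbers. Then (\ref{old}) is at best $n^{-1/14}$. The minimax rate is $(\log n/n)^{1/4}$, and our estimator attains it almost surely. For entropies $\varepsilon^{-1}$, $\varepsilon^{-2}$ and $\varepsilon^{-4}$, the minimax rates are $n^{-2/9}$, $(\log^2n/n)^{1/5}$ and $n^{-1/9}$.

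Uniformity in $\varphi$ matters when $Z$ is a curve. In the electricity example of CLL, $Z$ is a daily load curve and $\varphi(Z)$ is its peak or its integral over a time window. A uniform bound allows the window, or a weight function, to be chosen after the data have been seen. Our results quantify the price of this freedom.

Kernel estimation of a single mode goes back to Parzen (1962). For a density of smoothness $s$, Tsybakov (1990) found the minimax rate $n^{-(s-1)/(2s+1)}$. Adaptation was studied by Klemel\"a (2005) and Arias-Castro {\it et al.} (2022). With Euclidean covariates, Chen {\it et al.} (2016) control conditional modes through the derivative of the density, as we do. With functional covariates, rates were obtained by Ferraty {\it et al.} (2006, 2010) for independent data and by Dabo-Niang and Laksaci (2010) under mixing. Bouzebda {\it et al.} (2016) give limit laws in the setting of CLL. We know of no earlier result on how the minimax rate depends on the entropy of $\C$.

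Several of our tools are borrowed. Chaining is due to Dudley (1967), and the role of the entropy exponent $2$ in truncated entropy integrals is familiar from Birg\'e and Massart (1993). We use soft thresholding (Donoho and Johnstone, 1994) and Lepski's rule (Lepski {\it et al.}, 1997). Letting the resolution in one variable depend on the resolution in another is standard under mixed smoothness (Neumann, 2000). Delattre and Ga\"iffas (2011) replaced ergodicity by a random rate based on occupation times in mean regression. Our lower bound uses a second moment computation for a path hidden in a tree, in the spirit of Arias-Castro {\it et al.} (2008). The main new step is to make such a path move a mode by the whole entropy integral while all the densities $g_\varphi$ stay smooth.

\vspace{5mm}
\setcounter{section}{2}
\centerline{\large 2. RESULTS}
\vspace{2mm}

Let $\mathcal F_i$ be generated by $(X_1,Z_1),\dots,(X_i,Z_i)$, and let $\G_i=\mathcal F_i\vee\sigma(X_{i+1})$. Let $B(x,h)$ be the closed ball of radius $h$, and put
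$$N_n(h)=\#\{i\le n:X_i\in B(x,h)\},\qquad S_\varphi^+=S_\varphi+[-1,1].$$
Covering numbers refer to the supremum distance on $F$. We use the following assumptions.

\begin{enumerate}
\item[{\bf A1}] For all $i$ and $\varphi\in\C$, the conditional density of $\varphi(Z_i)$ given $\G_{i-1}$ is $g_\varphi(\cdot|X_i)$.

\item[{\bf A2}]
\begin{itemize}
\item[(i)] $\log\N(\varepsilon,\C)\le H(\varepsilon)$ on $(0,1]$, where $H$ is finite and nonincreasing and $H(\varepsilon)\ge\log(e/\varepsilon)$.
\item[(ii)] For some $\bar g\ge1$, $g_\varphi(y|x')\le\bar g$ for all $\varphi\in\C$, $y\in S_\varphi^+$ and $x'\in B(x,1)$.
\end{itemize}

\item[{\bf A3}] Let $s=s_0+\nu$, with $s_0\ge2$ an integer and $0<\nu\le1$. Let $\gamma\in\{0,1,2\}$ and $\beta,L,\kappa>0$. For $x'\in B(x,1)$ and $y,y'\in S_\varphi^+$,
\begin{itemize}
\item[(i)] $|g_\varphi^{(s_0)}(y|x')-g_\varphi^{(s_0)}(y'|x')|\le L|y-y'|^\nu$,
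\item[(ii)] $|g_\varphi^{(l)}(y|x')-g_\varphi^{(l)}(y|x)|\le L\,d(x,x')^\beta$ for $l\in\{0,\gamma\}$,
\item[(iii)] $g_\varphi(\Theta_\varphi(x)|x)-g_\varphi(y|x)\ge\kappa(y-\Theta_\varphi(x))^2$ if $y\in S_\varphi$.
\end{itemize}

\item[{\bf A4}] $K$ is a $C^\infty$ kernel supported in $[-1/2,1/2]$, with $\int K=1$ and $\int u^lK(u)du=0$ for integers $1\le l<s$.
\end{enumerate}

\noindent{\bf Comments on the hypotheses.} Nothing is assumed on the law of $X_i$ given the past, so the small ball expansions of CLL are not needed. Condition {\bf A1} is their Markov condition A5, written in terms of distributions. Their condition A4(ii) forces their distance on $\C$ to dominate a multiple of $\min(1,\|\varphi_1-\varphi_2\|_\infty)$. Indeed, by telescoping, a nonzero integrable Lipschitz kernel is at supremum distance at least $c\min(1,|a|)$ from its translate by $a$. Thus nothing is lost by using the supremum distance.

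The case $\gamma=2$, $s=2+\nu$ of {\bf A3}(i)-(ii) follows from their condition A3(iv), which also bounds the densities. We impose it on a neighbourhood of $S_\varphi$, as their bias computation also requires. The two radii equal to $1$ are normalizations. The case $\gamma=0$ is the weaker condition that is usual for functional data. Condition {\bf A3}(iii) says that the modes are nondegenerate and well separated. CLL state nondegeneracy with a supremum over $\varphi$, but their last step divides by $|g_\varphi''|$ for each $\varphi$ and so needs a uniform lower bound.

\vspace{3mm}
The rates are expressed through a truncated entropy integral. For $0<b\le1$ and $N,t\ge0$, set
$$V_t(b,N)=\frac1{b^2}\int_0^b\min\Big\{1,\sqrt{\frac{H(\varepsilon)+t}{Nb}}\Big\}\,d\varepsilon,$$
with $V_t(b,0)=1/b$. Let $b_j=2^{-j}$, $j\ge0$. For a function $N:(0,1]\to[0,n]$, define
$$e_j(N,t)=\min\Big\{b_j^{s-1},\ \inf_{0<h\le1}\big[h^\beta b_j^{\gamma-1}+V_t(b_j,N(h))\big]\Big\},$$
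$$R(N,t)=\sum_{j\ge0}e_j(N,t),\qquad R_*(N)=\max_{j\ge0}e_j(N,0).$$

We estimate $g'_\varphi(\cdot|x)$ one scale at a time, with a separate covariate radius at each scale. Put $\psi_0=K'$ and $\psi_j(u)=K'(u)-K'(u/2)/4$ for $j\ge1$. Put $k_n=\lceil\log_2n\rceil$ and $t_n=5\log(k_n+1)$, so that $t_n\asymp\log\log n$. For $0\le m\le k_n^2$, let
$$T_{j,m}=\frac1{N_n(2^{-m})b_j^2}\sum_{i=1}^n\one\{X_i\in B(x,2^{-m})\}\,\psi_j\Big(\frac{y-\varphi(Z_i)}{b_j}\Big)$$
if $N_n(2^{-m})b_j\ge H(b_j/4)+t_n$, and $T_{j,m}=0$ otherwise. Set
$$\tau_{j,m}=C_0V_{t_n}(b_j,N_n(2^{-m})),\qquad \tilde T_{j,m}={\rm sign}(T_{j,m})(|T_{j,m}|-\tau_{j,m})_+ ,$$
where $C_0=C_0(A,\bar g,K)$ is fixed in Section 4. Let $\hat m(j)$ be the least $m$ such that $|\tilde T_{j,m}-\tilde T_{j,l}|\le6\tau_{j,l}$ for all $m<l\le k_n^2$. Finally, define
$$\hat g'_{\varphi,n}(y)=\sum_{j\ge0}\tilde T_{j,\hat m(j)},\qquad
\hat\Theta_{\varphi,n}(x)=\arg\max_{y\in S_\varphi}\int_{\min S_\varphi}^y\hat g'_{\varphi,n}(v)\,dv,$$
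taking the least maximizer. Terms with $b_j<1/n$ vanish, so the sum is finite. The estimator uses $A$, $\bar g$, $H$ and, through $K$, an upper bound on $s$. It does not use $s,\beta,\gamma,L,\kappa$ or the law of the covariates.

\begin{proposition}\label{prop}
Assume {\bf A1} and {\bf A2}. There is an almost surely finite $n_0$ such that, for all $n\ge n_0$, all $\varphi\in\C$, and all parameters for which {\bf A4} holds and $\varphi$ satisfies {\bf A3}{\rm(i)-(ii)},
$$\sup_{y\in S_\varphi}|\hat g'_{\varphi,n}(y)-g'_\varphi(y|x)|\le C\,R(N_n,t_n).$$
The constant $C$ depends only on $A,\bar g,K,s,\beta,L$.
\end{proposition}

Our main results are the following upper and lower bounds.

\begin{theorem}\label{upper}
Assume {\bf A1}-{\bf A4}, with the same parameters for all $\varphi\in\C$.

{\rm(i)} Almost surely, for all large $n$,
$$\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}(x)-\Theta_\varphi(x)|\le C\kappa^{-1}R(N_n,t_n).$$

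{\rm(ii)} Let $n\ge1$ and $t\ge0$, and let $N:(0,1]\to[0,n]$ be nonrandom. There is an estimator $\tilde\Theta_\varphi$, depending on $N,t,s,\beta,\gamma$, such that outside an event of probability at most $2e^{-t}$ the inequality $N_n\ge N$ implies
$$\sup_{\varphi\in\C}|\tilde\Theta_\varphi-\Theta_\varphi(x)|\le C\kappa^{-1}\sqrt{1+t}\;R(N,0).$$
\end{theorem}

\begin{theorem}\label{lower}
Let $H$ be any function as in {\bf A2}{\rm(i)}. There is a set $F$ of curves on $[0,1)$ whose class of point evaluations $\C_H$ satisfies {\bf A2}{\rm(i)} and has the following property. For every $s>2$ there are $c_s,L_s>0$ such that, for every $n$, $\beta$, $\gamma$ and every law of $(X_i)$,
$$\inf_{\tilde\Theta}\ \sup_Q\ \PP\Big(\sup_{\varphi\in\C_H}|\tilde\Theta_\varphi-\Theta_\varphi(x)|\ge c_sR_*(\E N_n)\Big)\ge\frac25 .$$
The infimum is over all estimators. Given the covariates, the $Z_i$ are independent with laws $Q(X_i,\cdot)$. The supremum is over kernels satisfying {\bf A2}-{\bf A3} for all $\varphi\in\C_H$, with $S_\varphi=[-1/2,1/2]$, $\bar g=1$, $L=L_s$ and $\kappa=1/32$.
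\end{theorem}

The data in Theorem \ref{lower} satisfy {\bf A1}, and they are stationary and ergodic whenever $(X_i)$ is.

\begin{rem}\label{gap}\rm
Since $e_j(N,0)\le\min(R_*(N),2^{-j})$, we always have $R(N,0)\le CR_*(N)\log(e/R_*(N))$. When $\gamma=0$, we have $R(N,0)\le4R_*(N)$ for every $H$ and $N$. Indeed, $bV_0(b,N)$ is nonincreasing in $b$, so the infimum in $e_j$ at least doubles from $j$ to $j+1$, while $b_j^{s-1}$ at least halves. For $\gamma\ge1$ we remove the logarithm only in the cases of Section 3. Note also that Theorem \ref{lower} concerns the worst class of a given entropy. A particular class may allow a faster rate.
\end{rem}

Under the hypotheses of CLL, their Lemmas 2 and 3 give, for some $c>0$,
\begin{equation}\label{count}
N_n(h_n)\ge c\,nF_x(h_n)\quad\text{for all large $n$, almost surely.}
\end{equation}
This is all that we need from the covariates to square their rate.

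\begin{corollary}\label{square}
Assume the conditions of Theorem \ref{upper}, with $\gamma=2$, $s=2+\nu$ and $H(\varepsilon)=\log\N(\varepsilon,\C)+\log(e/\varepsilon)$. Suppose that $\C$ has at least two elements. For all positive sequences $h=h_n\to0$ and $\lambda_n$ satisfying (\ref{oldvc}) and (\ref{count}),
$$\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}(x)-\Theta_\varphi(x)|
=O_{a.s.}\Big(h^\beta+h^{1+\nu}+\lambda_n+\sqrt{\frac{\log n}{nF_x(h)}}\Big)=O_{a.s.}(\alpha_n^2).$$
\end{corollary}

\subsection{Application to time series forecasting}

Let $(Z_i)_{i\ge0}$ be a homogeneous Markov chain of curves and let $X_i=Z_{i-1}$. Then {\bf A1} holds, and $\Theta_\varphi(x)$ is the modal forecast of $\varphi$ for a day that follows the fixed curve $x$. The next corollary applies in particular to this model. It places no restriction on the growth of the entropy.

\begin{corollary}
Assume the conditions of Theorem \ref{upper}. If $(X_i)$ is stationary and ergodic and $F_x(h)>0$ for all $h>0$, then $\sup_{\varphi\in\C}|\hat\Theta_{\varphi,n}(x)-\Theta_\varphi(x)|\to0$ almost surely.
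\end{corollary}

\noindent{\it Proof.} By the ergodic theorem, almost surely $N_n(h)/t_n\to\infty$ for every dyadic $h$. Dominated convergence gives $V_{t_n}(b_j,N_n(h))\to0$. Hence $e_j(N_n,t_n)\to0$ for each $j$. Since $e_j\le2^{-j}$, we get $R(N_n,t_n)\to0$. \hfill$\Box$

\vspace{5mm}
\setcounter{section}{3}\setcounter{subsection}{0}
\centerline{\large 3. APPLICATIONS TO USUAL CLASSES}
\vspace{2mm}

Suppose that $H(\varepsilon)\asymp\varepsilon^{-\alpha}$ with $\alpha>0$, or that $H(\varepsilon)\asymp\log(e/\varepsilon)$, in which case we put $\alpha=0$. For uniformly bounded and uniformly Lipschitz load curves, the peaks and energies over all time windows form a class with $\alpha=0$. The weighted energies $\int Wz$, with $W$ in a H\"older ball of order $a$, form a class with $\alpha=1/a$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).

In this section, minimax rates are rates in probability for the worst class with entropy at most $H$. We take $A,\bar g\ge1$, $L\ge L_s$ and $\kappa\le1/32$.

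\subsection{Polynomial small ball probabilities}

Let $q>0$ be the dimension of the covariate divided by $\beta$, in the following sense.
\begin{enumerate}
\item[{\bf A5}] $\E N_n(h)\le Cnh^{\beta q}$ for $h\le1$. Almost surely, for all large $n$, $N_n(h)\ge cnh^{\beta q}$ whenever $h\le1$ and $nh^{\beta q}\ge\log^2n$.
\end{enumerate}
This holds for i.i.d. covariates with $F_x(h)\asymp h^{\beta q}$. More generally, the second part holds if $p_i(h):=\PP(X_i\in B(x,h)|\mathcal F_{i-1})\ge U_ih^{\beta q}$ with $\liminf n^{-1}\sum_{i\le n}U_i\ge c'>0$ almost surely. Indeed, $\E\exp\{\frac12\sum_{i\le n}p_i(h)-N_n(h)\}\le1$. By the Borel-Cantelli lemma, eventually $N_n(h)\ge\frac12\sum_{i\le n}p_i(h)-2\log n$ at the $O(\log n)$ relevant dyadic radii, and monotonicity covers the other radii.

Define
$$p=\max(2,\alpha),\qquad\vartheta=1+\alpha+p-(\gamma-1)q,\qquad D=p+q+\frac{\max(\vartheta,0)}{s-1},$$
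$$r_n=\begin{cases}(\log n/n)^{1/D}&\text{if $\alpha=0$ and $\vartheta>0$},\\ (\log^2n/n)^{1/D}&\text{if }\alpha=2,\\ n^{-1/D}&\text{otherwise.}\end{cases}$$

\begin{corollary}\label{rates}
Assume {\bf A1}-{\bf A5} and $\vartheta\ne0$. Then the minimax rate is $r_n$. The uniform error of $\hat\Theta_{\varphi,n}(x)$ is $O_{a.s.}(r_n)$ if $\vartheta>0$, and $O_{a.s.}(r_n(\log\log n)^{1/D})$ if $\vartheta<0$.
\end{corollary}

For $\gamma\le1$ we always have $\vartheta>0$. In the setting of CLL, where $\gamma=2$, there are two transitions, at $\alpha=2$ and at $q=1+\alpha+p$. If $\alpha<2$ and $q>3+\alpha$, the whole family of modes can be estimated at the rate $n^{-1/(2+q)}$ of a single regression function. In the critical case $\vartheta=0$, the proof gives the exponent $1/D$ but leaves the logarithmic gap of Remark \ref{gap}.

\subsection{Exponential small ball probabilities}

Let the covariates be i.i.d. with $-\log F_x(h)\asymp h^{-a}$ as $h\to0$, as for many Gaussian curves, and let $\gamma=2$. For every $\alpha$, the minimax rate is then $(\log n)^{-\beta/a}$, and $\hat\Theta_{\varphi,n}(x)$ attains it almost surely. The bound (\ref{old}) is at best the square root of this rate.

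For the upper bound, take $h=(C/\log n)^{1/a}$ with $C$ so large that eventually $N_n(h)\ge\sqrt n$. Splitting the sum $R$ at $b_j=n^{-c}$, with $c$ small, gives $R(N_n,t_n)\le2h^\beta+O(n^{-c'})$. For the lower bound, take $h=(c/\log n)^{1/a}$ with $nF_x(h)\le1$. Then $V_0(1,nF_x(h'))=1$ for all $h'\le h$, so $e_0(\E N_n,0)\ge h^\beta$.

\vspace{5mm}
\setcounter{section}{4}
\centerline{\large 4. PROOFS}
\vspace{2mm}

Constants $C$ may change from line to line. The substitution $\varepsilon=bu$ shows that $bV_t(b,N)$ is nonincreasing in $b$ and in $N$. Since $H\ge1$, we also have
\begin{equation}\label{V}
\begin{gathered}
V_t\le\sqrt{1+t}\,V_0,\qquad V_t(b,N)\ge b^{-1}n^{-1/2}\ \text{ if }N\le n,\\
V_t(b,N)\ge1/(4b)\ \text{ if }Nb<H(b/4)+t.
\end{gathered}
\end{equation}
Dropping $\varphi$ from the notation, put
$$\Delta_j(y|x')=b_j^{-1}\int\psi_j(u)\,g_\varphi(y-b_ju|x')\,du .$$
This is the mean of $b_j^{-2}\psi_j((y-\varphi)/b_j)$ under $Q(x',\cdot)$. Each $\psi_j$ is supported in $[-1,1]$. The first lemma follows from Theorem 1.6 of Freedman (1975).

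\begin{lemma}\label{freedman}
Let $(M_n)$ be a martingale with $M_0=0$, increments bounded by $a$, and predictable quadratic variation $\langle M\rangle_n$. For $v,z>0$,
$$\PP\big(\exists n:\ |M_n|\ge2\sqrt{vz}+4az,\ \langle M\rangle_n\le v\big)\le2e^{-z}.$$
\end{lemma}

\begin{lemma}\label{chain}
Assume {\bf A1} and {\bf A2}. Fix $h\le1$, $j\ge0$, $t\ge0$ and $N$ with $Nb_j\ge H(b_j/4)+t$. Outside an event of probability at most $b_je^{-t}$,
$$\Big|\sum_{i=1}^n\one\{X_i\in B(x,h)\}\Big[\frac1{b_j^2}\psi_j\Big(\frac{y-\varphi(Z_i)}{b_j}\Big)-\Delta_j(y|X_i)\Big]\Big|\le C_1NV_t(b_j,N)$$
for all $\varphi\in\C$, all $y\in S_\varphi$ and all $n$ with $N_n(h)\le N$. Here $C_1=C_1(A,\bar g,K)$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{chain}.} Write $b=b_j$ and $\mathcal U=\{y-\varphi:\varphi\in\C,\ y\in S_\varphi\}$. For $\xi\in\mathcal U$, put $f_\xi=\psi_j(\xi/b)$. Let
$$M_n(f)=\sum_{i\le n}\one\{X_i\in B(x,h)\}\big(f(Z_i)-Q(X_i,f)\big).$$
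By {\bf A1} and linearity, $M_n(f)$ is a $(\G_n)$-martingale when $f$ is a bounded function of some $\xi\in\mathcal U$ plus a bounded function of some $\xi'\in\mathcal U$. By {\bf A2}(ii),
\begin{equation}\label{mass}
Q(x',|\xi|\le2b)\le4\bar gb,\qquad x'\in B(x,1);
\end{equation}
this is trivial when $2b>1$. Suppose that such an $f$ satisfies
\begin{equation}\label{env}
|f|\le\delta\big(\one\{|\xi|\le2b\}+\one\{|\xi'|\le2b\}\big).
\end{equation}
Then the increments of $M(f)$ are at most $4\delta$, and $\langle M(f)\rangle_n\le C\delta^2Nb$ while $N_n(h)\le N$. If $z\le CNb$, Lemma \ref{freedman} gives $|M_n(f)|\le C\delta\sqrt{Nbz}$ for all these $n$, except with probability $2e^{-z}$.

Put $\varepsilon_k=b2^{-k}$ and $H_k=H(\varepsilon_k/4)+t$. Let $k^*\ge0$ be the largest $k$ with $H_k\le Nb$. Cover $\C$ and $[-A,A]$ by balls of radius $\varepsilon_k/4$, and pick one element of $\mathcal U$ in each nonempty product cell. This gives an $\varepsilon_k$-net $\mathcal U_k\subset\mathcal U$ with $\log|\mathcal U_k|\le CH_k$. Let $\pi_k\xi$ be a point of $\mathcal U_k$ nearest to $\xi$.

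The functions $f_{\pi_0\xi}$ for $k=0$, and $f_{\pi_k\xi}-f_{\pi_{k-1}\xi}$ for $1\le k\le k^*$, satisfy (\ref{env}) with $\delta=C2^{-k}$. At level $k$ there are at most $e^{CH_k}$ of them. Taking $z=(C+1)H_k$, we bound all their martingales by $C2^{-k}\sqrt{NbH_k}$, except with probability $2e^{-H_k}$.

The remainder satisfies
$$|f_\xi-f_{\pi_{k^*}\xi}|\le C2^{-k^*}\one\{|\pi_{k^*}\xi|\le2b\}.$$
The same argument bounds the martingales of all these indicators by $CNb$, except with probability $2e^{-H_{k^*}}$. With (\ref{mass}), this gives $|M_n(f_\xi-f_{\pi_{k^*}\xi})|\le CN\varepsilon_{k^*}$. Therefore
$$|M_n(f_\xi)|\le CN\sum_{k=0}^{k^*+1}\varepsilon_k\min\big\{1,\sqrt{H_k/(Nb)}\big\}\le CNb^2V_t(b,N).$$
The last step compares the $k$th term with the integral over $[\varepsilon_k/8,\varepsilon_k/4]$. Since $e^{-H_k}\le\varepsilon_ke^{-t}/(4e)$, the exceptional probabilities add up to at most $be^{-t}$. \hfill$\Box$

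\begin{lemma}\label{bias}
Assume {\bf A2}{\rm(ii)}, {\bf A3}{\rm(i)-(ii)} and {\bf A4}. For $y\in S_\varphi$ and $x'\in B(x,1)$, we have $\sum_j\Delta_j(y|x)=g'_\varphi(y|x)$ and
$$|\Delta_j(y|x')|\le Cb_j^{s-1},\qquad|\Delta_j(y|x')-\Delta_j(y|x)|\le Cd(x,x')^\beta b_j^{\gamma-1}.$$
\end{lemma}

\noindent{\it Proof of Lemma \ref{bias}.} The sum over $j\le J$ telescopes to $\int K(u)g'_\varphi(y-b_Ju|x)du$, which tends to $g'_\varphi(y|x)$. For $j\ge1$, $\psi_j$ is the derivative of $K-K(\cdot/2)/2$, so it is orthogonal to polynomials of degree at most $s_0$. Taylor's formula for $g_\varphi(\cdot|x')$ has remainder at most $L|b_ju|^s$, which gives the first bound. The function $g_\varphi(\cdot|x')-g_\varphi(\cdot|x)$ differs from its Taylor polynomial of degree $\gamma-1$ (zero if $\gamma=0$) by at most $Ld(x,x')^\beta|b_ju|^\gamma$, which gives the second. For $j=0$, use {\bf A2}(ii) and {\bf A3}(ii) with $l=0$. \hfill$\Box$

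\vspace{2mm}
The counts $N_n(2^{-m})$ may drop abruptly with $m$. We therefore need a form of Lepski's argument without a doubling condition.

\begin{lemma}\label{lepski}
Let $0\le\tau_0\le\dots\le\tau_M$ and $\omega_0\ge\dots\ge\omega_M\ge0$. Suppose that $|T_m-\Delta|\le2\tau_m+\omega_m$ for all $m$. Let $\hat m$ be the least $m$ with $|T_m-T_l|\le6\tau_l$ for all $l>m$. Then $|T_{\hat m}-\Delta|\le9\min_m\max(\tau_m,\omega_m)$.
\end{lemma}

\noindent{\it Proof of Lemma \ref{lepski}.} Let $k$ be the least $m<M$ with $\omega_m\le\tau_{m+1}$, or $k=M$ if there is none. For $l>k$, $|T_k-T_l|\le4\tau_l+2\omega_k\le6\tau_l$. Thus $\hat m\le k$ and $|T_{\hat m}-\Delta|\le8\tau_k+\omega_k$. If $m>k$, then $\tau_m\ge\tau_{k+1}\ge\max(\tau_k,\omega_k)$. If $m<k$, then $\omega_m\ge\omega_{k-1}\ge\max(\tau_k,\omega_k)$. So $k$ attains the minimum. \hfill$\Box$

\vspace{3mm}
\noindent{\bf Proof of Proposition \ref{prop}.} Take $C_0=\max(2C_1,4\bar g\max_j\|\psi_j\|_1)$. For each $k\ge1$, apply Lemma \ref{chain} with $t=5\log(k+1)$, with $h=2^{-m}$ for $m\le k^2$, with $N\in\{1,2,4,\dots,2^k\}$, and with every admissible $j$. The total exceptional probability is at most $2(k^2+1)(k+1)^{-4}$, which is summable in $k$. By the Borel-Cantelli lemma, all the bounds with $k=k_n$ hold for $n\ge n_0$.

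Let $\mu_{j,m}$ be the average of $\Delta_j(y|X_i)$ over the $i\le n$ with $X_i\in B(x,2^{-m})$, or $\Delta_j(y|x)$ if there is none. We claim that
$$|T_{j,m}-\mu_{j,m}|\le\tau_{j,m}.$$
If $N_n(2^{-m})b_j\ge H(b_j/4)+t_n$, use Lemma \ref{chain} with the power of two $N$ in $[N_n(2^{-m}),2N_n(2^{-m}))$. Otherwise $T_{j,m}=0$ and $|\mu_{j,m}|\le\bar g\|\psi_j\|_1/b_j$, so the claim follows from (\ref{V}).

Soft thresholding now gives $|\tilde T_{j,m}|\le|\mu_{j,m}|$ and $|\tilde T_{j,m}-\mu_{j,m}|\le2\tau_{j,m}$. By Lemmas \ref{bias} and \ref{lepski},
$$|\tilde T_{j,\hat m(j)}-\Delta_j(y|x)|\le C\min\Big\{b_j^{s-1},\ \min_{m\le k_n^2}\big[2^{-m\beta}b_j^{\gamma-1}+\tau_{j,m}\big]\Big\}.$$
Given $h\in(0,1]$, take the largest $m\le k_n^2$ with $2^{-m}\ge h$. Then $N_n(2^{-m})\ge N_n(h)$ and
$$2^{-m\beta}\le(2h)^\beta+2^{-\beta k_n^2}\le C(h^\beta+n^{-1/2}).$$
By (\ref{V}), $n^{-1/2}b_j^{\gamma-1}\le V_{t_n}(b_j,N_n(h))$. The error at scale $j$ is therefore at most $Ce_j(N_n,t_n)$. Summing over $j$ ends the proof. \hfill$\Box$

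\vspace{3mm}
\noindent{\bf Proof of Theorem \ref{upper}.} Write $\Theta=\Theta_\varphi(x)$. Suppose that $|\hat g'-g_\varphi'(\cdot|x)|\le\delta$ on $S_\varphi$, and that $\hat\Theta$ maximizes a primitive of $\hat g'$ on $S_\varphi$. By {\bf A3}(iii),
$$0\le\int_\Theta^{\hat\Theta}\hat g'\le-\kappa(\hat\Theta-\Theta)^2+\delta|\hat\Theta-\Theta|.$$
Hence $|\hat\Theta-\Theta|\le\delta/\kappa$, and (i) follows from Proposition \ref{prop}.

For (ii), we estimate each $\Delta_j(y|x)$ and add the estimates. If $e_j(N,0)=b_j^{s-1}$, use zero. Otherwise choose $h_j$ at which the bracket defining $e_j(N,0)$ is at most $2e_j(N,0)$, and put $n_j=\lceil N(h_j)\rceil$. If $n_jb_j<H(b_j/4)+t$, use zero again; the error is at most $C/b_j\le CV_t(b_j,n_j)$.

In the remaining case, average $b_j^{-2}\psi_j((y-\varphi(Z_i))/b_j)$ over the first $n_j$ visits to $B(x,h_j)$. These visits have occurred by time $n$ when $N_n\ge N$. Apply Lemma \ref{chain} at the time of the last of them, together with Lemma \ref{bias}. The error is at most $C(h_j^\beta b_j^{\gamma-1}+V_t(b_j,n_j))$, except with probability $b_je^{-t}$. In all cases the error is at most $C\sqrt{1+t}\,e_j(N,0)$, and we conclude as in (i). \hfill$\Box$

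\vspace{3mm}
\noindent{\bf Proof of Theorem \ref{lower}.} In this proof $c\in(0,1/2]$ is a small constant depending only on $s$. The constants $C$ and $C_m$ do not depend on $c$.

\vspace{2mm}
\noindent{\it Step 1. The class.} Let $M_k=2^{\lfloor H(2^{-k})/\log2\rfloor}$ and $\sigma_k=2^{-k}/8$ for $k\ge0$. Then $M_k$ divides $M_{k+1}$, $M_k\to\infty$, and $H(2^{-k})/2\le\log M_k\le H(2^{-k})$. Let $F$ be the set of curves
$$Z(u)=Y+\sum_{k\ge0}\sigma_kW_k^u,\qquad W_k^u:=W_{k,\lfloor M_ku\rfloor},\qquad u\in[0,1),$$
with $Y$ real and $W_{k,i}\in\{-1,1\}$, equipped with the $\sigma$-field generated by the evaluations.

Say that $u$ and $u'$ agree at level $k$ if $\lfloor M_ku\rfloor=\lfloor M_ku'\rfloor$. They then agree at all lower levels, and $|Z(u)-Z(u')|\le2^{-k-2}$ for every curve. Hence $\log\N(\varepsilon,\C_H)\le\log M_k\le H(\varepsilon)$ for $2^{-k-1}<\varepsilon\le2^{-k}$. Let $l(u,u')\in\{-1,0,\dots,\infty\}$ be the last level of agreement.

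Under the null law $Q_\circ$, $Y$ is standard normal, with density $f$, and the $W_{k,i}$ are independent fair signs, independent of $Y$. Expectations below refer to $Q_\circ$. We let the statistician observe $Y$ and all the signs, which can only make estimation easier.

\vspace{2mm}
\noindent{\it Step 2. The alternatives.} Fix $j$ attaining $R_*(\E N_n)$. Put $b=b_j$ and $r=R_*(\E N_n)/2$, so that $0<r\le b^{s-1}$. Define $h\le1$ by $h^\beta b^{\gamma-1}=r$, and let $N=\E N_n(h)$. The definition of $e_j$ gives $V_0(b,N)\ge r$.

Put $\Gamma_j=0$. For $k>j$, put $\Gamma_k=\min\{1,\log M_k/(Nb)\}$ and $\delta_k=\sqrt{\Gamma_k-\Gamma_{k-1}}$. Only finitely many $\delta_k$ are nonzero. Since $\sqrt{\Gamma_k}\le\sum_{j<i\le k}\delta_i$,
$$b^2r\le b^2V_0(b,N)\le\sum_{k>j}2^{-k}\sqrt{2\Gamma_k}\le24\sum_{k>j}\sigma_k\delta_k .$$
We can therefore choose $0\le a_k\le c\delta_k$ such that
\begin{equation}\label{amp}
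\sum_{k>j}\sigma_ka_k=\frac{cb^2r}{24},\qquad\sum_{j<k\le l}a_k^2\le c^2\Gamma_l\le c^2\quad(l>j).
\end{equation}

Fix a $C^\infty$ function $\chi$ supported in $[-1,1]$, with $|\chi|\le1$ and $\chi(v)=-v^2/2$ on $[-1/2,1/2]$. Put
$$\chi_b=\chi(\cdot/b),\qquad w(x')=\big(1-(d(x,x')/h)^\beta\big)_+,\qquad Y^u=Y+\sum_{k\le j}\sigma_kW_k^u .$$
Let $Q_u(x',\cdot)$ have density
$$\ell_u(x')=\prod_{k>j}\big(1+a_kW_k^u\,w(x')\,\chi_b(Y^u)\big)$$
with respect to $Q_\circ$. This product is positive and has mean one.

\vspace{2mm}
\noindent{\it Step 3. The densities.} Fix $u,u'$, and write $l=l(u,u')$, $W_k=W_k^{u'}$ and $\zeta=\sum_{k>j}\sigma_kW_k$. Let $f_j$ be the density of $Y^{u'}$ under $Q_\circ$. It is a mixture of translates of $f$ by at most $1/4$, so $\|f_j^{(m)}\|_\infty\le C_m$.

The signs $W_k^u$ with $k>\max(j,l)$ do not enter $Z(u')$ and can be integrated out. If $l>j$, then $Y^u=Y^{u'}$. Hence the density of $Z(u')$ under $Q_u(x',\cdot)$ is $g(y;w(x'))$, where
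$$g(y;w)=\E\Big[f_j(y-\zeta)\prod_{j<k\le l}\big(1+a_kW_kw\chi_b(y-\zeta)\big)\Big],\qquad0\le w\le1 .$$
The null density is $g(\cdot;0)$. Put
$$P_k(z)=\prod_{j<i\le l,\ i\ne k}(1+a_iW_iz),\qquad G_k=f_j\chi_b\cdot P_k(w\chi_b),\qquad\zeta_k=\zeta-\sigma_kW_k .$$
Neither $G_k$ nor $\zeta_k$ depends on $W_k$. Differentiating in $w$ and averaging over $W_k$, we obtain
\begin{equation}\label{key}
\partial_wg(y;w)=\sum_{j<k\le l}a_k\E[W_kG_k(y-\zeta)]
=-\frac12\sum_{j<k\le l}a_k\E\int_{-\sigma_k}^{\sigma_k}G_k'(y-\zeta_k+v)\,dv .
\end{equation}
For complex $z$ with $|z|=2$, (\ref{amp}) gives
$$\E|P_k(z)-1|^2=\prod_{j<i\le l,\ i\ne k}(1+4a_i^2)-1\le e^{4c^2}-1\le8c^2.$$
Cauchy's formula on this circle yields $\E\sup_{|z|\le1}|(P_k-1)^{(m)}(z)|\le C_mc$. By the chain rule,
\begin{equation}\label{cauchy}
\E\|(G_k-f_j\chi_b)^{(m)}\|_\infty\le C_mcb^{-m},\qquad\|(f_j\chi_b)^{(m)}\|_\infty\le C_mb^{-m}.
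\end{equation}
Combining (\ref{amp}), (\ref{key}) and (\ref{cauchy}), we get, for every $m\ge0$,
\begin{equation}\label{der}
\|g^{(m)}(\cdot;w)-g^{(m)}(\cdot;w')\|_\infty\le C_mc\,rb^{1-m}|w-w'| .
\end{equation}

We now check the assumptions. As $r\le b^{s-1}$, the $m$th derivative of $g(\cdot;w)-g(\cdot;0)$ is at most $C_mcb^{s-m}$. The case $m=0$ gives $g\le1$. The cases $m=s_0$ and $m=s_0+1$ bound the increments of the derivative of order $s_0$ by
$$Cc\min(b^\nu,b^{\nu-1}|y-y'|)\le Cc|y-y'|^\nu.$$
The derivatives of $g(\cdot;0)$ are bounded by those of $f$, so {\bf A3}(i) holds. Next, $|w(x')-w(x)|\le d(x,x')^\beta b^{\gamma-1}/r$, so (\ref{der}) with $m\in\{0,\gamma\}$ gives {\bf A3}(ii). When $\beta\le1$, the same bound holds between any two covariates, as CLL require.

The null density is even. Its second derivative lies in $[-1/2,-1/8]$ on $[-1/2,1/2]$, because this is true of $f''$ on $[-3/4,3/4]$. For small $c$, (\ref{der}) then gives
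$$-1\le g''(\cdot;1)\le-1/16\ \text{ on }[-1/2,1/2],\qquad|g'(0;1)|<1/32.$$
Thus $g'(\cdot;1)$ vanishes at an interior point, which is the mode, and {\bf A3}(iii) holds with $\kappa=1/32$.

\vspace{2mm}
\noindent{\it Step 4. Separation of the modes.} Under $Q_\circ$ all modes are zero. Take now $u'=u$, so that $l=\infty$. On $[-b/8,b/8]$ we have $f_j\ge f(3/8)\ge0.37$, $|f_j'|\le1/4$ and $|f_j''|\le0.4$. On this interval, therefore,
$$b^2(f_j\chi_b)''\le-0.37+\frac1{16}+\frac{0.4}{128}\le-\frac14 .$$
Differentiate (\ref{key}) at $y=0$, and note that $|\zeta_k|+\sigma_k\le b/8$. By (\ref{cauchy}) and (\ref{amp}), for small $c$,
$$\partial_wg'(0;w)\ge\Big(\frac14-Cc\Big)b^{-2}\sum_{k>j}\sigma_ka_k\ge\frac{cr}{192}=:r'.$$
Hence $g'(0;1)\ge r'$. Since $g''\ge-1$, the mode of $Z(u)$ under $Q_u(x,\cdot)$ is at least $r'$.

\vspace{2mm}
\noindent{\it Step 5. The alternatives cannot be detected.} Let $\PP_\circ$ and $\PP_u$ be the laws of the sample, and let $\bar\PP=\int_0^1\PP_u\,du$. If $l=l(u,u')\le j$, the signs of level greater than $j$ in $\ell_u$ and $\ell_{u'}$ are distinct, so $\E[\ell_u(x')\ell_{u'}(x')]=1$. If $j<l<\infty$, then
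$$\E[\ell_u(x')\ell_{u'}(x')]=\E\prod_{j<k\le l}\big(1+a_k^2w(x')^2\chi_b(Y^u)^2\big)\le1+2c^2b\,\Gamma_l\one\{x'\in B(x,h)\},$$
by (\ref{amp}) and $Q_\circ(|Y^u|\le b)\le b$.

By Markov's inequality, $N_n(h)\le10N$ with probability at least $9/10$. Condition on covariates for which this holds. The product of the last bounds over $x'=X_1,\dots,X_n$ is at most
$$\exp(20c^2Nb\,\Gamma_l)\le M_l^{20c^2}\le|u-u'|^{-20c^2},$$
because agreement at level $l$ implies $|u-u'|<1/M_l$. The conditional $\chi^2$ divergence of $\bar\PP$ from $\PP_\circ$ is thus at most
$$\int_0^1\!\!\int_0^1|u-u'|^{-20c^2}du\,du'-1\le\frac1{25}$$
for small $c$. The conditional total variation distance is then at most $1/10$, and the unconditional one is at most $1/5$.

Choose $k_1>j$ with $a_k=0$ for $k>k_1$. Then $\bar\PP$ is the average of $\PP_u$ over the finite grid $\{i/M_{k_1}:0\le i<M_{k_1}\}$. Given an estimator, let $\Omega$ be the event that its value at some grid point has modulus at least $r'/2$. We have $\PP_\circ(\Omega)+\bar\PP(\Omega^c)\ge4/5$. So either $\PP_\circ(\Omega)\ge2/5$, or $\PP_u(\Omega^c)\ge2/5$ for some grid point $u$. In both cases the uniform error is at least $r'/2=cR_*(\E N_n)/768$ with probability at least $2/5$. \hfill$\Box$

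\vspace{3mm}
\noindent{\bf Proof of Corollary \ref{square}.} Put $N=cnF_x(h)$ and $\eta=\eta_n$. In $R(N_n,t_n)$, use the radius $h$ when $b_j\ge h$, and the bound $b_j^{1+\nu}$ otherwise. As $bV_t(b,N)$ is nonincreasing in $b$,
$$R(N_n,t_n)\le2h^\beta+2h^{1+\nu}+2V_{t_n}(h,N),\qquad V_{t_n}(h,N)\le\frac\eta{h^2}+\sqrt{\frac{H(\eta)+t_n}{Nh^3}} .$$
Here $\eta/h^2=O(h^\beta)$. For large $n$ we have $\N(\eta,\C)\ge2$, so (\ref{oldvc}) gives
$$\frac{H(\eta)}{Nh^3}\le C\lambda_n^2\,\frac{\eta\log(e/\eta)}{h^2}=o(\lambda_n^2),\qquad\frac{t_n}{Nh^3}\le C\lambda_n^2h^\beta t_n .$$
If $h^\beta t_n\le1$, the last term is $O(\lambda_n^2)$. Otherwise $t_n/(Nh^3)\le t_n^{1+3/\beta}/N\le C\log n/N$. Theorem \ref{upper}(i) gives the result. \hfill$\Box$

\vspace{3mm}
\noindent{\bf Proof of Corollary \ref{rates}.} With $M=Nb^{1+\alpha}$, direct integration gives
$$bV_0(b,N)\asymp\begin{cases}\min\{1,(\log(e/b)/M)^{1/2}\}&\text{if }\alpha=0,\\ \min\{1,M^{-1/2}\log(e+M)\}&\text{if }\alpha=2,\\ \min\{1,M^{-1/p}\}&\text{otherwise.}\end{cases}$$
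Let $\Lambda(b)$ equal $\log(e/b)$, $\log^2n$ and $1$ in these three cases, and put
$$\rho_b=\Big(\frac{\Lambda(b)}{nb^\vartheta}\Big)^{1/(p+q)}.$$

Suppose that $\rho_b\le b^{s-1}$. Treating separately $b\le n^{-c'}$ and $b>n^{-c'}$, with $c'$ small, we see that $\rho_b\le n^{-c}$ for some $c>0$ and all large $n$. Define $h\le1$ by $h^\beta b^{\gamma-1}=\rho_b$, and let $N=nh^{\beta q}$. Then $M=\Lambda(b)(b\rho_b)^{-p}$ and $n^c\le M\le N\le n$. So {\bf A5} applies at this radius, and $V_0(b,N)\asymp\rho_b$. In the bracket defining $e_j$, one term increases with $h$ and the other decreases. Hence, for $b=b_j$, we have $e_j(\E N_n,0)\ge c\rho_b$.

Let $N^\circ(h)=cnh^{\beta q}\one\{nh^{\beta q}\ge\log^2n\}$ be the lower bound in {\bf A5}. The same choice of $h$ gives, for every $j$,
$$e_j(N^\circ,0)\le C\min(b_j^{s-1},\rho_{b_j}).$$
If $\vartheta>0$, the two terms of this minimum are both of order $r_n$ at $b_*=r_n^{1/(s-1)}$, and the minimum decays geometrically on either side. If $\vartheta<0$, then $\sum_j\rho_{b_j}\asymp\rho_1=r_n$. In both cases $R(N^\circ,0)\le Cr_n$ and $R_*(\E N_n)\ge cr_n$. Theorems \ref{upper}(ii) and \ref{lower} give the minimax rate.

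For the almost sure statements, note that $V_t(b,N)\le V_0\big(b,N/(1+t/H(b))\big)$. The upper bound on $e_j$ therefore holds for $t=t_n$, with $\Lambda(b)$ multiplied by $1+t_n/H(b)$. If $\vartheta<0$, this costs at most a factor $(1+t_n)^{1/D}$. If $\vartheta>0$, the extra factor is bounded for $b\le b_*^{1/2}$, since there $H(b)\ge c\log n$. For $b>b_*^{1/2}$, $\rho_b$ is smaller than $r_n$ by a power of $n$, which absorbs the factor. Theorem \ref{upper}(i) completes the proof. \hfill$\Box$

\vspace{5mm}
\centerline{\large REFERENCES}
\vspace{2mm}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Arias-Castro, E., Cand\`es, E. J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. {\it Ann. Statist.} {\bf 36}.
\item Arias-Castro, E., Qiao, W. and Zheng, L. (2022). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. {\it Electron. J. Stat.} {\bf 16}.
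\item Birg\'e, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. {\it Probab. Theory Related Fields} {\bf 97}.
\item Bouzebda, S., Chaouch, M. and La\"ib, N. (2016). Limiting law results for a class of conditional mode estimates for functional stationary ergodic data. {\it Math. Methods Statist.} {\bf 25}.
\item Chaouch, M., La\"ib, N. and Louani, D. (2014). Rate of uniform consistency for a class of mode regression on functional stationary ergodic data. Application to electricity consumption. arXiv:1407.1991.
\item Chen, Y.-C., Genovese, C. R., Tibshirani, R. J. and Wasserman, L. (2016). Nonparametric modal regression. {\it Ann. Statist.} {\bf 44}.
\item Dabo-Niang, S. and Laksaci, A. (2010). Note on conditional mode estimation for functional dependent data. {\it Statistica} {\bf 70}.
\item Delattre, S. and Ga\"iffas, S. (2011). Nonparametric regression with martingale increment errors. {\it Stochastic Process. Appl.} {\bf 121}.
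\item Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. {\it Biometrika} {\bf 81}.
\item Dudley, R. M. (1967). The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. {\it J. Funct. Anal.} {\bf 1}.
\item Ferraty, F., Laksaci, A. and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. {\it Stat. Inference Stoch. Process.} {\bf 9}.
\item Ferraty, F., Laksaci, A., Tadj, A. and Vieu, P. (2010). Rate of uniform consistency for nonparametric estimates with functional variables. {\it J. Statist. Plann. Inference} {\bf 140}.
\item Freedman, D. A. (1975). On tail probabilities for martingales. {\it Ann. Probab.} {\bf 3}.
\item Klemel\"a, J. (2005). Adaptive estimation of the mode of a multivariate density. {\it J. Nonparametr. Stat.} {\bf 17}.
\item Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. {\it Ann. Statist.} {\bf 25}.
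\item Neumann, M. H. (2000). Multivariate wavelet thresholding in anisotropic function spaces. {\it Statist. Sinica} {\bf 10}.
\item Parzen, E. (1962). On estimation of a probability density function and mode. {\it Ann. Math. Statist.} {\bf 33}.
\item Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. {\it Problems Inform. Transmission} {\bf 26}.
\item van der Vaart, A. W. and Wellner, J. A. (1996). {\it Weak Convergence and Empirical Processes.} Springer, New York.
\end{list}}

\end{document}
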